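# Reach versus Convexity Radius in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a sample of a manifold can be measured against an extrinsic quantity, the reach, or against intrinsic ones, the curvature and the convexity radius. The reach controls the intrinsic quantities with constants that do not depend on the dimension $m$. We show that the worst-case loss in the opposite direction has order exactly $\sqrt m$.

Consider closed $m$-manifolds with sectional curvatures in $[-1,1]$ and convexity radius at least $1$. Among them is a flat torus on which every Euclidean embedding that does not increase lengths has reach at most $20/\sqrt m$. On the other hand, each of these manifolds has an embedding that preserves lengths up to a factor $1\pm\eta$ and has reach at least $c\eta/\sqrt m$. If the first six covariant derivatives of the curvature also have operator norm at most $1$, there is a smooth isometric embedding with reach at least $c/\sqrt m$. The constant $c$ is absolute, and the ambient dimension is unrestricted.

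## 1 Introduction

Algorithms that infer the topology of a manifold $M\subset\mathbb R^d$ from a sample usually require the sample to be dense relative to the reach $\rho(M)$. In their work on geodesic complexes, Dey and Li [6] measure density against the convexity radius $\rho_c(M)$, which depends only on the Riemannian metric. They ask how the two quantities are related, and they treat one direction. The sectional curvatures are at most $2/\rho(M)^2$ in absolute value. Together with a bound on the injectivity radius [2], this makes $\rho_c(M)$ at least a constant multiple of $\rho(M)$. The dimension plays no role in these estimates.

Their final guarantee [6, Theorem 4.1] still requires density relative to $\min\{\rho_c(M),\rho(M)\}$. A particular embedding can of course have tiny reach. One might hope that this is only the fault of the embedding, so that in the best embedding the reach is comparable to the intrinsic scale. The estimates of [6] would then have a converse, and the sampling condition would be essentially intrinsic. We determine how far this is true in high dimensions.

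Normalize a closed $m$-manifold so that its sectional curvatures lie in $[-1,1]$ and $\rho_c\ge1$. We give a flat torus with $\rho_c=1$ on which no embedding that does not increase lengths has reach above $20/\sqrt m$ (Theorem 3.1). Our main results say that no manifold does worse, up to a constant:

- Reach of order $1/\sqrt m$ is always attained with any fixed positive distortion (Theorem 4.1).
- It is attained with no distortion when six derivatives of the curvature are bounded (Theorem 5.1).

The second statement is a form of Nash's embedding theorem with the optimal dependence of the reach on the dimension. In terms of sample size, the gap between the two sampling conditions is $m^{m/2}$, up to exponential factors.

The closest earlier work is that of Petrunin [14], who builds on Nash's theorem [12]. He proves that manifolds with bounded geometry and uniformly polynomial growth have isometric embeddings of positive reach. He does not estimate the reach, and his construction depends on packing numbers that are exponential in $m$. Heat kernels give almost isometric embeddings [3, 15], which can be perturbed to isometric ones [18], again with unspecified dependence on $m$. Cheng [5] recently showed that bounds on the curvature and the injectivity radius alone do not yield isometric immersions with bounded second fundamental form. This is why we either allow distortion or bound derivatives.

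Sharp dependence on $m$ has been studied for a different quantity, the bi-Lipschitz distortion of flat tori. Khot and Naor [9] proved a lower bound of order $\sqrt m$, and Agarwal, Regev and Tang [1] nearly matched it. Our example uses the lattices and the Fourier argument of [9], with a topological step added to pass to the reach. Most of our work goes into the matching embeddings, where neither flatness nor symmetry is available.

Section 2 collects estimates whose constants do not depend on the dimension. Section 3 presents the example. In section 4 we glue local maps to obtain nearly isometric embeddings. In section 5 we repeat the gluing at a sequence of scales to remove the distortion. Section 6 returns to sampling.

## 2 Geodesics and reach

Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $m\ge2$, with distance $d_M$ and volume element $dz$. The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and absolute. In particular, they do not depend on $m$.

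Tensors are always measured in the operator norm, that is, by their largest value on unit vectors. Substituting one tensor into another is submultiplicative in this norm, whereas taking a trace can cost a factor $m$. We put $\|h\|_{C^k}=\max_{i\le k}\sup_M|\nabla^ih|$.

For a map $F$ from $M$ to a Hilbert space, let $g_F(v,v)=|dF(v)|^2$ be the induced metric. Let $|\nabla^2F|$ be the supremum of $|(F\circ\gamma)''|$ over unit speed geodesics $\gamma$. We call $F$ *$\eta$-isometric* if $(1-\eta)|v|\le|dF(v)|\le(1+\eta)|v|$ for all tangent vectors $v$.

### 2.1 Intrinsic and extrinsic radii

A set is convex if any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in the set. The convexity radius $\rho_c(M)$ is the largest $r$ such that all open balls of radius at most $r$ are convex. It does not exceed the injectivity radius.

**Definition 1** The class $\mathcal M_k(m)$ consists of the closed $m$-manifolds with $\rho_c\ge1$, sectional curvatures in $[-1,1]$, and $|\nabla^i\mathrm{Rm}|\le1$ for $1\le i\le k$.

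Write $u(x,z)=d_M(x,z)^2/2$, so that $\nabla_xu=-\exp_x^{-1}z$ for nearby points. We use the following standard comparison estimates; see [4, Chapter 6].

**Proposition 2.1** *Let $M\in\mathcal M_0(m)$ and $t\le1/2$.*

1. *If $d_M(x,z)\le t$, then $\nabla_x^2u=g+O(t^2)$ and $g/2\le\nabla_x^2u\le2g$.*
2. *If $|y|\le t$, the differential of $\exp_x$ at $y$ differs from radial parallel transport by $O(t^2)$. The same holds for their inverses.*
3. *Parallel transport around a geodesic triangle with sides at most $t$ differs from the identity by $O(t^2)$.*

The constants are absolute because the curvature tensor has operator norm at most $2$. Only this norm enters the Jacobi equation and the bound on holonomy by area.

The reach of a compact submanifold of $\mathbb R^d$ is the largest $\rho$ such that every point at distance less than $\rho$ has a unique nearest point on it. The nearest point depends continuously on such a point. By Federer [7, Theorem 4.18], the reach is at least $t$ if and only if, for all points $a,b$ of the submanifold, the distance from $b$ to the affine tangent space at $a$ is at most $|b-a|^2/(2t)$.

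**Lemma 2.1** *Let $\Phi:M\to\mathbb R^d$ be smooth, with $|\nabla^2\Phi|\le L$ and*
$$|\Phi(x)-\Phi(x')|\ge\tfrac14\min\{d_M(x,x'),\sigma\}\qquad\text{for all }x,x'.$$
*Then $\Phi$ is an embedding with reach at least $\min\{1/(16L),\sigma/8\}$.*

*Proof.* The hypothesis makes $\Phi$ an injective immersion. Put $a=\Phi(x)$ and $b=\Phi(x')$. If $d_M(x,x')\le\sigma$, Taylor's formula along a minimizing geodesic bounds the distance in Federer's criterion by $Ld_M(x,x')^2/2\le8L|b-a|^2$. Otherwise that distance is at most $|b-a|\le4|b-a|^2/\sigma$. ∎

### 2.2 Averages over geodesic balls

Fix a sufficiently small absolute constant $r_*\le1/4$, and put $N=m+12$. For $r\le r_*$, let
$$w(x,z)=\max\{0,\,1-d_M(x,z)^2/r^2\}.$$
Let $\mu_x$ be the probability measure on $B(x,r)$ with density proportional to $w^N$. The next lemma says that a $1$-Lipschitz function fluctuates only by about $r/\sqrt m$ under this measure.

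**Lemma 2.2** *Let $M\in\mathcal M_0(m)$ or $M=\mathbb R^m$. With respect to $\mu_x$, we have $\mathbb E\,w^{-8}\le2^8$. Moreover,*
$$\|f-\mathbb Ef\|_{L^4}\le\frac{Cr}{\sqrt m}\,\|\nabla f\|_{L^4}\tag{1}$$
*for every smooth $f$ on $B(x,r)$ such that $w^2(|f|+|\nabla f|)$ is bounded.*

*Proof.* All derivatives here are in $z$. Let $I_a=\int w^a\,dz$. We have
$$\operatorname{div}(w^a\nabla u)=w^a\Delta u-2aw^{a-1}(1-w).$$
Integrating and using $\Delta u\le2m$ gives $I_{a-1}\le(1+m/a)I_a\le2I_a$ for $a\ge m$. The first claim follows.

For the second, we use the Poincaré inequality of Lichnerowicz, Bakry and Émery, in the form given in [10]. On a compact connected manifold with convex boundary, if $\mathrm{Ric}+\nabla^2V\ge\kappa^{-1}g$ with $\kappa>0$, then the probability measure proportional to $e^{-V}$ satisfies $\operatorname{Var}f\le\kappa\,\mathbb E|\nabla f|^2$.

For $V=-N\log w$ we have $\nabla^2V\ge(N/r^2)g$, while $\mathrm{Ric}\ge-mg$. Apply the inequality on closed balls whose radii increase to $r$. We obtain it for $\mu_x$ with $\kappa=2r^2/m$. If $\mathbb Ef=0$, its application to $f$ and $f^2$ gives
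$$\mathbb Ef^4\le(\mathbb Ef^2)^2+4\kappa\,\mathbb E\big(f^2|\nabla f|^2\big)\le5\kappa\,\|f\|_{L^4}^2\|\nabla f\|_{L^4}^2 .$$
This proves (1). ∎

## 3 Flat tori

As in [9], we use a lattice that has no short vectors and whose dual has none either. Let $\omega_m$ be the volume of the unit ball. In this section $\mathbb E$ denotes the average over the torus.

**Proposition 3.1** *For every $m\ge2$ there is a flat torus $T^m=\mathbb R^m/\Lambda$ whose shortest lattice vector has length $4$, whose volume is at most $2\cdot4^m\omega_m$, and on which every Lipschitz function satisfies*
$$\mathbb E(f-\mathbb Ef)^2\le(4e/m)^2\,\mathbb E|\nabla f|^2.\tag{2}$$

*Proof.* By Siegel's mean value theorem [17], the expected number of nonzero points of a random lattice of covolume one in a ball equals the volume of the ball. Take the centered ball of volume $1/2$. Its radius is $t=(2\omega_m)^{-1/m}$, and Stirling's formula gives $t^2\ge m/(2\pi e)$.

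Nonzero lattice points come in pairs, so the ball contains one with probability at most $1/4$. The dual lattice has the same distribution. Hence some lattice and its dual both have no nonzero vector shorter than $t$.

Rescale this lattice so that its shortest vector has length $4$. The covolume becomes at most $(4/t)^m=2\cdot4^m\omega_m$. The nonzero dual vectors now have length at least $t^2/4\ge m/(8\pi e)$. Expanding $f$ in a Fourier series gives (2). ∎

This torus has $\rho_c=1$, and it belongs to $\mathcal M_k(m)$ for every $k$.

**Theorem 3.1** *Every smooth $1$-Lipschitz embedding $\Phi:T^m\to\mathbb R^d$, for any $d$, has reach at most $20/\sqrt m$.*

*Proof.* Let $\rho$ be the reach. We first observe that a loop in $\Phi(T^m)$ lying in a closed Euclidean ball of radius $s<\rho$ is contractible in $\Phi(T^m)$. Indeed, every point of the convex hull of the loop is within $s$ of some point of the loop. We can therefore contract the loop inside its convex hull and apply the nearest point projection.

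Consider the closed geodesics of length $4$ parallel to a shortest lattice vector. They foliate the torus, and none is contractible. The image of each lies in a ball of radius $2$, so $\rho\le2$.

Let $f=|\Phi-\mathbb E\Phi|$. Apply (2) to the coordinates of $\Phi$, using $\sum_i|\partial_i\Phi|^2\le m$, and then to the $1$-Lipschitz function $f$. We get
$$\mathbb Ef\le\frac{4e}{\sqrt m},\qquad\mathbb E(f-\mathbb Ef)^2\le\frac{16e^2}{m^2}.$$
Put $a=\rho-\mathbb Ef$. We may assume $0<a\le2$.

By the observation, each of our closed geodesics contains a point where $f\ge\rho$. The average of $(f-\mathbb Ef)^2$ along it is therefore at least $\frac24\int_0^a(a-t)^2dt=a^3/6$. Averaging over the geodesics gives $a^3\le96e^2/m^2$. Hence
$$\rho\le4e\,m^{-1/2}+9\,m^{-2/3}\le20/\sqrt m.\qquad∎$$

By scaling, an $\eta$-isometric embedding of $T^m$ has reach at most $20(1+\eta)/\sqrt m$. For such embeddings the obstruction can be placed in any manifold, including the sphere.

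**Corollary 3.1** *If $m$ is larger than an absolute constant, every closed connected smooth $m$-manifold $W$ has a metric in $\mathcal M_6(m)$ whose $\frac12$-isometric embeddings all have reach at most $C/\sqrt m$.*

*Proof.* Embed $T=T^{m-1}$ as a two-sided hypersurface in a coordinate ball of $W$. Choose a metric on $W$ that equals $g_T+dt^2$ on a collar $T\times[-1,1]$, and multiply lengths by a large number $R$. The collar is now $T\times[-R,R]$ with the metric $R^2g_T+dt^2$. Replace this by
$$R^{2\chi(t/R)}g_T+dt^2,$$
where $\chi$ is smooth, takes values in $[0,1]$, vanishes on $[-\frac14,\frac14]$, and equals $1$ outside $[-\frac12,\frac12]$.

As $R\to\infty$, the curvature and its derivatives tend uniformly to zero. Every sequence of base points has a subsequence along which the manifolds converge smoothly to $\mathbb R^m$ or to $(T,s^2g_T)\times\mathbb R$ with $s\ge1$. So the injectivity radius is at least $3/2$ for large $R$. After lengths are doubled, the metric lies in $\mathcal M_6(m)$.

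Let $\Phi$ be a $\frac12$-isometric embedding of this metric. Its restriction to $T\times\{0\}$ is $3$-Lipschitz for $g_T$. At least half of all pairs of points in $T$ are at $g_T$-distance at least $1$. By (2), one such pair has images at Euclidean distance $s\le24e/\sqrt{m-1}$. The geodesic distance of these images in $\Phi(W)$ is at least $1$.

In a submanifold of reach $\rho$, points at Euclidean distance $s\le\rho/2$ are at geodesic distance at most $2s$ [13, Proposition 6.3]. For large $m$ we have $2s<1$, and hence $\rho<2s$. ∎

## 4 Gluing local maps

We now construct embeddings. We use one local map at every point of $M$ and combine these maps with weights. No covering multiplicity enters, and Lemma 2.2 controls the derivatives of the weights.

Below, a prime on a function of $(x,z)$ denotes differentiation as $x$ moves along a unit speed geodesic with $z$ fixed.

**Definition 2** A *partition at scale $r$* is a $C^6$ function $\varphi\ge0$ on $M\times M$ that vanishes when $d_M(x,z)\ge r$ and satisfies, at every $x$,
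$$\int\varphi^2dz=1,\qquad\|\varphi'\|_{L^2(dz)}\le\frac{C\sqrt m}r,\qquad\|\varphi''\|_{L^2(dz)}\le\frac{Cm}{r^2}.$$
We write $I_\varphi=\int d_x\varphi\otimes d_x\varphi\,dz$.

Put $\ell=\log\varphi^2$ where $\varphi>0$. Then $\varphi'=\varphi\ell'/2$ and $\varphi''=\varphi(\ell''/2+\ell'^2/4)$. So the two derivative bounds follow from
$$\|\ell'\|_{L^4(\varphi^2dz)}\le C\sqrt m/r,\qquad\|\ell''\|_{L^2(\varphi^2dz)}\le Cm/r^2.\tag{3}$$

Suppose that each $z\in M$ has a smooth map $X_z$ from the closed ball of radius $r$ about $z$ to a separable Hilbert space $H$. We require that $X_z$ depend measurably on $z$, and that its derivatives of each order be bounded uniformly in $z$. These qualitative bounds may depend on $M$. When needed, we identify each $T_zM$ with $\mathbb R^m$ by a measurable orthonormal frame.

The next lemma combines two classical devices. One is the Gaussian map of Schoenberg [16]. The other is the cancellation behind the IMS localization formula for a partition of unity by squares.

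**Lemma 4.1** *Let $\varphi$ be a partition at scale $r$, and suppose $|dX_z|\le a$ and $|\nabla^2X_z|\le b$ for all $z$. For each $\sigma>0$ there is a $C^4$ map $F$ from $M$ to a Hilbert space with*
$$g_F=\int\varphi^2g_{X_z}\,dz+\sigma^2I_\varphi,\qquad|\nabla^2F|\le C\Big(\frac{\sigma m}{r^2}+\frac{a\sqrt m}r+\frac{a^2}\sigma+b\Big).\tag{4}$$
*If also $|X_z(x)-X_z(\tilde x)|\ge d_M(x,\tilde x)/2$ on every ball $B(z,r)$, then*
$$|F(x)-F(\tilde x)|\ge\tfrac13\min\{d_M(x,\tilde x),\sigma\}\qquad\text{for all }x,\tilde x\in M.\tag{5}$$

*Proof.* For $p\in H$, let $\Gamma(p)=e^{-|p|^2/2}\big(p^{\otimes n}/\sqrt{n!}\big)_{n\ge0}$. This is a smooth map into a Hilbert space $H'$, and $\langle\Gamma(p),\Gamma(q)\rangle=e^{-|p-q|^2/2}$. Differentiating this identity gives
$$|\Gamma|=1,\qquad\langle\Gamma,D\Gamma(v)\rangle=0,\qquad|D\Gamma(v)|=|v|,\qquad|D^2\Gamma(v,v)|=\sqrt3\,|v|^2.$$

Define $F:M\to L^2(M;H')$ by
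$$F(x)(z)=\sigma\,\varphi(x,z)\,\Gamma\big(X_z(x)/\sigma\big),$$
with the value $0$ when $d_M(x,z)\ge r$. The two terms of $F'=\sigma\varphi'\Gamma+\varphi D\Gamma(X_z')$ are orthogonal, which gives the formula for $g_F$. Next,
$$F''=\sigma\varphi''\Gamma+2\varphi'D\Gamma(X_z')+\sigma^{-1}\varphi D^2\Gamma(X_z',X_z')+\varphi D\Gamma(X_z'').$$
Its four terms give the four terms in (4).

Under the last hypothesis, the Cauchy–Schwarz inequality gives $\langle F(x),F(\tilde x)\rangle\le\sigma^2e^{-t^2/(8\sigma^2)}$, where $t=d_M(x,\tilde x)$. Since $|F|=\sigma$,
$$|F(x)-F(\tilde x)|^2\ge2\sigma^2\big(1-e^{-t^2/(8\sigma^2)}\big),$$
and (5) follows. ∎

A $C^4$ map from $M$ to a separable Hilbert space is a $C^4$ limit of smooth maps into finite dimensional subspaces. To see this, project onto the first coordinates of an orthonormal basis and then mollify. The projections converge uniformly on compact sets, and $M$ is compact. If the map satisfies (5), every sufficiently close approximation satisfies the separation hypothesis of Lemma 2.1.

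It remains to supply the weights and the local maps.

**Lemma 4.2** *If $M\in\mathcal M_0(m)$ and $r\le r_*$, the square root of the density of $\mu_x$ is a partition at scale $r$.*

*Proof.* The function is $C^6$ because $N/2\ge7$. With $V=-N\log w$, we have $\ell=-V-\log\int e^{-V}dz$. Therefore
$$\ell'=-V'+\mathbb EV',\qquad\ell''=-V''+\mathbb EV''-\operatorname{Var}V'.$$
Here $V'=2Nu'/(r^2w)$ and $|u'|\le r$. By Proposition 2.1, $|u''|$ and $|\nabla_zu'|$ are at most $C$. Hence
$$|V''|+|\nabla_zV'|\le\frac{Cm}{r^2w^2}.$$
Lemma 2.2 now gives both bounds in (3). ∎

A curvature bound does not control the second derivatives of normal coordinates. We use squared distance functions instead.

**Lemma 4.3** *If $M\in\mathcal M_0(m)$ and $r\le r_*$, there are local maps $X_z$ such that, on $B(z,r)$,*
$$g_{X_z}=g+O(r^2),\qquad|\nabla^2X_z|\le Cr\sqrt m,\qquad|X_z(x)-X_z(\tilde x)|\ge d_M(x,\tilde x)/2.$$

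*Proof.* Give the unit sphere $S^{m-1}\subset T_zM$ its uniform probability measure. Let $\Pi$ be the projection of $L^2(S^{m-1})$ onto the functions of mean zero. Define
$$X_z(x)=\frac{\sqrt m}r\,\Pi\big[\xi\mapsto u(x,\exp_z(r\xi))\big].$$
We have $u''=1+O(r^2)$, and $\Pi$ annihilates constants. This proves the bound on $\nabla^2X_z$.

Let $v$ be a unit vector at $x$, and let $\bar v$ be its parallel transport to $z$. The derivative of $u(x,\exp_z(r\xi))$ in the direction $v$ is
$$-\langle\exp_x^{-1}\exp_z(r\xi),v\rangle=-r\langle\xi,\bar v\rangle+f(\xi),$$
where $|\nabla_\xi f|\le Cr^3$ by parts 2 and 3 of Proposition 2.1. The first positive eigenvalue of the sphere is $m-1$, so $\|\Pi f\|_{L^2}\le Cr^3/\sqrt m$. Consequently
$$dX_z(v)=U\bar v+O(r^2),$$
where $U:T_zM\to L^2(S^{m-1})$ is the linear isometry $(Up)(\xi)=-\sqrt m\langle\xi,p\rangle$. This proves the claim about $g_{X_z}$.

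Finally, integrate this formula along the minimizing geodesic from $x$ to $\tilde x$, which stays in $B(z,r)$. By part 3 of Proposition 2.1, the transported velocity $\bar v$ is constant up to $O(r^2)$. Thus $|X_z(x)-X_z(\tilde x)|\ge(1-Cr^2)d_M(x,\tilde x)$. ∎

**Theorem 4.1** *For every $M\in\mathcal M_0(m)$ and $0<\eta\le1/2$, there is a smooth $\eta$-isometric embedding of $M$ into some $\mathbb R^d$ with reach at least $c\eta/\sqrt m$.*

*Proof.* Apply Lemma 4.1 to the partition of Lemma 4.2 and the maps of Lemma 4.3, with $\sigma=r^2/\sqrt m$. Then $\sigma^2I_\varphi=O(r^2)$. Hence (5) holds, and
$$g_F=g+O(r^2),\qquad|\nabla^2F|\le C\sqrt m/r^2.$$
Take $r=c\sqrt\eta$, with $c$ so small that $r\le r_*$ and $|g_F-g|\le\eta/2$. Approximate $F$ by a smooth map of finite dimensional range and apply Lemma 2.1. ∎

## 5 Isometric embedding

Assume now that $M\in\mathcal M_6(m)$. Induced metrics add when maps are placed in orthogonal subspaces. So we can correct the error of one map by a second map, built at a smaller scale, and continue. Successive correction goes back to Nash [11]. Our task is to make the whole sequence cost only $O(\sqrt m)$ in second derivatives.

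### 5.1 Averaging tensors

Fix $p\in M$ and normal coordinates at $p$. Let $e(x)$ be an orthonormal frame that is parallel along the rays from $p$. We express vectors and tensors in this frame.

For $y\in\mathbb R^m$, put $z(x,y)=\exp_x(e(x)y)$. Define two matrices by first differentiating in $x$ with $z$ fixed, and then substituting $z=z(x,y)$:
$$J(x,y)=d_x(\exp_z^{-1}),\qquad A(x,y)=\nabla_x^2u(x,z).$$
Then $J(x,0)$ is the identity, $A$ is symmetric, and $A(x,y)y=y$.

**Lemma 5.1** *For $|x|,|y|\le r_*$, the derivatives of $z$, $J$ and $A$ of order at most $5$ have operator norm at most $C$. For $k\le3$, the covariant and coordinate $C^k$ norms of a $2$-tensor on $B(p,2r_*)$ agree up to a factor $C$.*

*Proof.* The only point is that the usual argument takes no traces. Let $\theta$ be the coframe dual to $e$, let $\omega$ be its connection form, and let $R_x$ be the curvature in this frame. The radial frame satisfies $\theta_x(x)=x$ and $\omega_x(x)=0$. For $\Theta(t)=t\theta_{tx}$ and $\Omega(t)=t\omega_{tx}$, Cartan's structure equations therefore give
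$$\dot\Theta(v)=v+\Omega(v)x,\qquad\dot\Omega(v)=R_{tx}(x,\Theta(v)),\qquad\Theta(0)=\Omega(0)=0.\tag{6}$$
Gronwall's inequality yields $\theta_x=\mathrm{Id}+O(|x|^2)$ and $\omega_x=O(|x|)$. In particular, $\theta^{-1}$ is bounded on a ball of absolute radius.

For any tensor $S$, the coordinate derivative of its frame components is
$$DS(v)=\nabla S(\theta v)-\omega(v)\cdot S,\tag{7}$$
where the last expression has one term for each slot of $S$.

Suppose that the derivatives of $\theta$ and $\omega$ of order less than $k$ are bounded, where $k\le6$. Repeated use of (7) bounds the derivatives of $R_x$ of order at most $k$. Differentiating (6) $k$ times in $x$ and applying Gronwall's inequality then bounds the derivatives of $\theta$ and $\omega$ of order $k$. Each expression that occurs is a sum of boundedly many compositions of multilinear maps, so the bounds are absolute. Equation (7) also gives the comparison of norms.

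The point $z(x,y)$ is the value at time $1$ of the solution of
$$\dot z=\theta_z^{-1}Py,\qquad\dot P=-\omega_z(\theta_z^{-1}Py)P,\qquad z(0)=x,\quad P(0)=\mathrm{Id}.$$
The same argument bounds its derivatives up to order $6$. For small $|x|$ and $|y|$, the matrix $D_yz$ is close to the identity. So the inverse $y(x,z)$, which is $\exp_x^{-1}z$ in the frame $e(x)$, also has bounded derivatives up to order $6$. Finally,
$$Jv=D_x[y(z,x)]\,\theta_x^{-1}v,\qquad Av=-D_x[y(x,z)]\,\theta_x^{-1}v-\omega_x(\theta_x^{-1}v)\,y(x,z).$$
These formulas lose one derivative. ∎

We need weights whose tensor $I_\varphi$ has controlled derivatives. Let $\nu_r$ be the probability density on $\mathbb R^m$ proportional to $w^N$, where now $w=\max\{0,1-|y|^2/r^2\}$. Let $\varphi_r(x,\cdot)^2$ be the density on $M$ of the point $z(x,y)$ when $y$ has law $\nu_r$. It does not depend on the frame, since $\nu_r$ is radial.

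**Lemma 5.2** *For $r\le r_*$, the function $\varphi_r$ is a partition at scale $r$. The tensor $K_r=(r^2/m)I_{\varphi_r}$ satisfies $\|K_r\|_{C^3}\le C$.*

*Proof.* We have $\varphi_r^2=\nu_r(y)\,|\det(\partial y/\partial z)|$, where $y=y(x,z)$ and the Jacobian is taken with respect to Riemannian volume. In particular, $\varphi_r$ is $C^6$.

Let $x$ move with unit velocity $v$, and use a parallel frame along its path. With $z$ fixed, $y'=-Av$. Liouville's formula and the identity $\langle y,Av\rangle=\langle y,v\rangle$ give
$$\ell'=s_v-b_v,\qquad s_v=\frac{2N\langle y,v\rangle}{r^2w},\qquad b_v=\operatorname{div}_y(Av).\tag{8}$$
This formula is unchanged by an orthogonal change of frame, so it holds in the frame $e(x)$ throughout the chart.

Take expectations with respect to $\nu_r$. Differentiating $\int\varphi_r^2dz=1$ gives $\mathbb E\ell'=0$, and symmetry gives $\mathbb Es_v=0$. Thus $\mathbb Eb_v=0$ for every $x$. It follows that every $x$-derivative of $b_v$ at fixed $y$ has mean zero.

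The definition of $b_v$ contains exactly one trace. So Lemma 5.1 gives $|D_x^kb_v|+|\nabla_yD_x^kb_v|\le Cm$ for $k\le3$, where the $x$-derivatives are taken in fixed unit directions. Also $|\nabla_ys_v|\le Cm/(r^2w^2)$. Lemma 2.2 in $\mathbb R^m$ yields
$$\|s_v\|_{L^4}\le C\sqrt m/r,\qquad\|D_x^kb_v\|_{L^4}\le Cr\sqrt m\quad(0\le k\le3).\tag{9}$$
This gives the first bound in (3).

For the second, center the chart at $x$ and differentiate (8) along the geodesic. Since $|y'|\le C$, we get $|\ell''|\le Cm/(r^2w^2)$. The moment bound in Lemma 2.2 applies.

Finally, $I_{\varphi_r}(v,v)=\frac14\mathbb E(s_v-b_v)^2$. Neither $s_v$ nor the measure depends on $x$. By (9) and the Cauchy–Schwarz inequality, the $x$-derivatives of this expression of order at most $3$ are bounded by $Cm/r^2$. ∎

For a symmetric $2$-tensor $h$, define its average at scale $r$ by
$$(T_rh)_x(v,v)=\int\varphi_r(x,z)^2\,h_z\big(d_x\exp_z^{-1}v,\,d_x\exp_z^{-1}v\big)\,dz .$$

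**Lemma 5.3** *There is an absolute constant $C_1\ge2$ such that, for $r\le r_*$,*
$$\|T_rg\|_{C^3}+\|K_r\|_{C^3}\le C_1,$$
*and every symmetric $2$-tensor $h$ of class $C^3$ satisfies*
$$\|h-T_rh\|_{C^k}\le C_1r^i\|h\|_{C^{k+i}}\qquad(0\le i\le2,\ k+i\le3).\tag{10}$$

*Proof.* In a chart, $T_rh(x)=\mathbb E\,G(x,y)$, where $G(x,y)=J^{\mathsf T}h(z(x,y))J$ and $y$ has law $\nu_r$. We have $G(x,0)=h(x)$. By Lemma 5.1, the derivatives of $G$ of total order $n\le3$ are bounded by $C\|h\|_{C^n}$.

Apply Taylor's formula in $y$ to $D_x^kG$. This gives (10) directly for $i=0,1$. For $i=2$, the linear term has mean zero. The first assertion follows from (10) with $h=g$ and from Lemma 5.2. ∎

Averages of nonnegative tensors are, up to a multiple of $K_r$, induced by maps with small second derivatives.

**Lemma 5.4** *Let $r\le r_*$ and $0<\delta\le\lambda$. Let $h$ be continuous with $0\le h\le2\lambda g$. There is a $C^4$ map $F$ into a Hilbert space with*
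$$g_F=T_rh+\delta K_r,\qquad|\nabla^2F|^2\le\frac{Cm\lambda^2}{\delta r^2}.$$
*If $h\ge g/2$, then $F$ satisfies (5) with $\sigma=r\sqrt{\delta/m}$.*

*Proof.* Apply Lemma 4.1 with the partition $\varphi_r$, with this $\sigma$, and with $X_z=h_z^{1/2}\circ\exp_z^{-1}$. By Lemma 5.1 we may take $a=b=C\sqrt\lambda$. Each term of the bound in (4) is then at most $C\lambda/\sigma$.

The map $\exp_z$ is $(1+Cr^2)$-Lipschitz on the ball of radius $r$. So if $h\ge g/2$, the maps $X_z$ satisfy the last hypothesis of Lemma 4.1. ∎

### 5.2 Removing the error

To finish with a smooth map in finite dimensions, we use Günther's perturbation theorem [8]. A map is *free* if its first and second coordinate derivatives are linearly independent at each point. Free maps exist: compose any embedding with the map that lists all monomials of degrees one and two.

**Proposition 5.1** *Let $\Psi:M\to\mathbb R^q$ be a smooth free embedding. If $h$ is a smooth symmetric $2$-tensor of sufficiently small $C^{2,1/2}$ norm, there is a smooth map $\tilde\Psi$ with $g_{\tilde\Psi}=g_\Psi+h$. Moreover, $\tilde\Psi\to\Psi$ in $C^2$ as $\|h\|_{C^{2,1/2}}\to0$.*

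The required smallness depends on $M$ and $\Psi$. This will affect only the number of correction steps.

**Theorem 5.1** *Every $M\in\mathcal M_6(m)$ has a smooth isometric embedding into some $\mathbb R^d$ with reach at least $c/\sqrt m$.*

*Proof.* Fix an absolute constant $\tau\le r_*$ with $C_1^2\tau\le1/24$. Put
$$r_j=\tau^{j+1}\quad(j\ge0),\qquad\delta_j=2C_1\tau^{2j}(C_1\tau)^{j-1}\quad(j\ge1),\qquad\delta_0=\delta_1 .$$
Write $T_j$ and $K_j$ for $T_{r_j}$ and $K_{r_j}$.

The errors that we correct need not be nonnegative, so we will add multiples of $g$ to them. We set aside in advance the total contribution of these multiples and of the tensors $K_j$:
$$B=\delta_0K_0+\sum_{j\ge1}\delta_j(T_jg+K_j).$$
Since $\sum_{j\ge0}\delta_j\le6C_1\tau^2$, the series converges in $C^3$ and $\|B\|_{C^3}\le1/4$.

Choose a smooth free embedding $\Psi$, scaled so that $\|g_\Psi\|_{C^3}\le1/4$ and $|\nabla^2\Psi|\le1$. Define
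$$h_0=g-B-g_\Psi,\qquad h_{j+1}=h_j-T_jh_j .$$
Then $g/2\le h_0\le2g$ and $\|h_0\|_{C^3}\le2$. Using (10) with $(k,i)=(3,0)$, $(2,1)$ and $(0,2)$ in turn, we obtain
$$\|h_j\|_{C^3}\le2C_1^j,\qquad\|h_j\|_{C^2}\le2(C_1\tau)^j,\qquad\|h_{j+1}\|_{C^0}\le\delta_{j+1}\qquad(j\ge0).\tag{11}$$

Let $F_0$ be the map of Lemma 5.4 for $h=h_0$, $r=r_0$, $\delta=\delta_0$ and $\lambda=1$. Since $r_0$ and $\delta_0$ are absolute constants, $|\nabla^2F_0|^2\le Cm$. Also $F_0$ satisfies (5) with $\sigma=c/\sqrt m$.

For $j\ge1$, let $F_j$ be the map of Lemma 5.4 for $h=h_j+\delta_jg$, $r=r_j$ and $\delta=\lambda=\delta_j$. The lemma applies by (11). We have
$$\sum_{j\ge1}|\nabla^2F_j|^2\le Cm\sum_{j\ge1}\frac{\delta_j}{r_j^2}=Cm\,\frac{2C_1}{\tau^2}\sum_{j\ge1}(C_1\tau)^{j-1}=O(m).$$

Thus, for every $n\ge1$, the map $\Phi_n=(F_0,\dots,F_{n-1})$ satisfies (5) and $|\nabla^2\Phi_n|\le C\sqrt m$, with constants independent of $n$. Since $T_jh_j=h_j-h_{j+1}$, the induced metrics telescope:
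$$g-g_\Psi-g_{\Phi_n}=h_n+\sum_{j\ge n}\delta_j(T_jg+K_j).$$
The last sum tends to zero in $C^3$. By interpolation and (11),
$$\|h_n\|_{C^{2,1/2}}^2\le C(M)\,\|h_n\|_{C^2}\|h_n\|_{C^3}\le4C(M)(C_1^2\tau)^n\longrightarrow0,$$
where $C(M)$ may depend on $M$.

Take $n$ large, and then take a smooth map $\tilde\Phi$ of finite dimensional range that is close to $\Phi_n$ in $C^4$. The tensor $h=g-g_\Psi-g_{\tilde\Phi}$ is smooth and as small as we wish in $C^{2,1/2}$. Proposition 5.1 provides a smooth $\tilde\Psi$ with $g_{\tilde\Psi}=g-g_{\tilde\Phi}$ and $|\nabla^2\tilde\Psi|\le2$.

The map $(\tilde\Phi,\tilde\Psi)$ is smooth and isometric. It satisfies the hypotheses of Lemma 2.1 with $L=C\sqrt m$ and $\sigma=c/\sqrt m$. ∎

The torus of section 3 lies in $\mathcal M_6(m)$. Hence the order $1/\sqrt m$ is optimal in Theorem 5.1, and also in Theorem 4.1 for each fixed $\eta$.

## 6 Discussions

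**Sample size:** An $\varepsilon$-sample has a point within geodesic distance $\varepsilon$ of every point of $M$. Let $n(M,\varepsilon)$ be the least size of one. The guarantee in [6] needs $\varepsilon\le c_0\min\{\rho_c,\rho\}$ for a constant $c_0<1$.

On the torus $T^m$, whose convexity radius is $1$, a packing argument gives
$$n(T^m,c_0\rho_c)\le2(8/c_0)^m.$$
The torus contains an embedded open ball of radius $2$, so its volume is at least $2^m\omega_m$. By Theorem 3.1, in every isometric embedding
$$n(T^m,c_0\rho)\ge\big(\sqrt m/(10c_0)\big)^m.$$
The reach in the sampling condition therefore costs a factor of at least $(c\sqrt m)^m$, however the torus is isometrically embedded.

Conversely, let $M\in\mathcal M_6(m)$. By the Bishop–Gromov inequality, a ball of radius $c_0$ is covered by $(C\sqrt m)^m$ balls of radius $c_0c/\sqrt m$. So in the embedding of Theorem 5.1, the sampling condition can be met with $(C\sqrt m)^m\,n(M,c_0)$ points. The worst-case cost over this class is thus $m^{m/2}$, up to factors exponential in $m$.

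**Smoothness:** The derivative bounds in Theorem 5.1 hold automatically for locally symmetric spaces. For example, every closed hyperbolic $m$-manifold with $\rho_c\ge1$ embeds isometrically with reach at least $c/\sqrt m$, whatever its volume. We have not tried to minimize the number of derivatives. We also do not claim that the dependence on $\eta$ in Theorem 4.1 is optimal.

**Extensions:** Our construction gives no bound on the ambient dimension, and it starts from the metric rather than from a sample. It would be useful to carry it out from approximate geodesic distances, such as those used to build geodesic complexes. Another question is whether the loss of $\sqrt m$ persists in narrower classes. Does it occur, for instance, among hyperbolic manifolds of arbitrarily large convexity radius?

## References

[1] I. Agarwal, O. Regev and Y. Tang. Nearly optimal embeddings of flat tori. *Proc. APPROX/RANDOM*, 2020.

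[2] S. Alexander and R. Bishop. Gauss equation and injectivity radii for subspaces in spaces of curvature bounded above. *Geom. Dedicata* 117 (2006), 65–84.

[3] P. Bérard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4 (1994), 373–398.

[4] P. Buser and H. Karcher. *Gromov's almost flat manifolds.* Astérisque 81, 1981.

[5] H. Cheng. Bounded curvature manifolds without Euclidean isometric immersions of bounded mean curvature. arXiv:2609.19168, 2026.

[6] T. K. Dey and K. Li. Topology from data via geodesic complexes. Manuscript.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[8] M. Günther. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. *Ann. Global Anal. Geom.* 7 (1989), 69–77.

[9] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334 (2006), 821–852.

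[10] A. V. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* 27 (2017), 1680–1702.

[11] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954), 383–396.

[12] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63 (1956), 20–63.

[13] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008), 419–441.

[14] A. Petrunin. Tubed embeddings. arXiv:2402.16195, 2024.

[15] J. W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69 (2016), 478–518.

[16] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44 (1938), 522–536.

[17] C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.* 46 (1945), 340–347.

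[18] X. Wang and K. Zhu. Isometric embeddings via heat kernel. *J. Differential Geom.* 99 (2015), 497–538.
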